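\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Pro}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\calL}{\mathcal{L}}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Lower Bounds for Distributed Cluster-Preserving Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Zanetti showed that an $n$-node graph with $k$ clusters can be sparsified in a constant number of distributed rounds. Their sparsifier keeps the eigenvalue $\lambda_{k+1}$ up to a constant factor, but may increase the conductance of a cluster by a factor of order $k$. This factor comes from Markov's inequality and a union bound, and so looks like an artefact of the analysis.

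We show that almost all of it is forced by locality. Let $3\le k\le n^{1/20}$. Every algorithm that runs for $o(\log n/\log(kD))$ rounds, retains $Dn$ edges and keeps $\lambda_{k+1}$ up to a constant factor loses a factor of $\Omega(k/\log(kD))$. If it also keeps the degrees up to a constant factor, it loses $\Omega(k/\log D)$. A two-round algorithm that samples at many rates at once has loss $O(1+k/\log D)$, and so matches the latter bound, whenever $D\ge(\log n/\lambda_{k+1})^{1+\Omega(1)}$. We also show that no constant-round algorithm finds even a connected spanning subgraph of linear size in every regular expander.

\medskip
\noindent\textbf{Keywords:} graph clustering, graph sparsification, distributed lower bounds
\end{abstract}

\section{Introduction}

The communication needed to cluster a network usually grows with its number of edges, so it is natural to discard most of the edges first. Sun and Zanetti~\cite{SZ} found that for well-clustered graphs this needs almost no coordination: it is enough for each node to sample a few of its own edges. The resulting graph is weaker than an optimal spectral sparsifier in two respects. Its clusters may be less well separated, by a factor proportional to their number, and its size is superlinear. We ask how much of this is unavoidable for fast distributed algorithms.

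\subsection{Structure of Clusters}

Let $G=(V,E,w)$ be a weighted undirected graph with $n$ nodes. The conductance of a set $S$ is $\phi_G(S)\triangleq w(\partial S)/\vol_G(S)$, where $\partial S$ is the set of edges leaving $S$ and $\vol_G(S)$ is the sum of the weighted degrees in $S$. Let $\lambda_1(G)\le\dots\le\lambda_n(G)$ be the eigenvalues of the normalised Laplacian, and let
\[
\rho_G(k)\triangleq\min_{\text{partitions }S_1,\dots,S_k}\ \max_i\phi_G(S_i),
\qquad
\Upsilon_G(k)\triangleq\frac{\lambda_{k+1}(G)}{\rho_G(k)}.
\]
A small $\rho_G(k)$ says that there are $k$ well-separated clusters, and a large $\lambda_{k+1}(G)$ says that there are no more.

For $\Lambda\ge1$ and $0<\gamma\le1$, a reweighted spanning subgraph $H$ without isolated nodes is a \emph{$(\Lambda,\gamma)$-sparsifier} of $G$ if
\[
\rho_H(k)\le\Lambda\cdot\rho_G(k)
\qquad\text{and}\qquad
\lambda_{k+1}(H)\ge\gamma\cdot\lambda_{k+1}(G).
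\]
We call $\Lambda$ the \emph{loss}. The sparsifier is \emph{degree-preserving} if the weighted degree of each node in $H$ is between $\gamma$ and $1/\gamma$ times its degree in $G$.

The algorithm of~\cite[Theorem~1.1]{SZ} retains $O(n\log n/\lambda_{k+1})$ edges. It guarantees $\phi_H(S_i)=O(k\cdot\phi_G(S_i))$ for the optimal clusters $S_i$, and $\Upsilon_H(k)=\Omega(\Upsilon_G(k)/k)$. The second guarantee is derived by showing that $\lambda_{k+1}$ is preserved, so the output is an $(O(k),\Omega(1))$-sparsifier.

\subsection{Our Results}

Our lower bounds allow messages of any length, unlimited local computation, unique identifiers, and both private and shared randomness. The main result concerns the loss.

\begin{theorem}\label{thm:loss}
For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Let $n$ be even, $3\le k\le n^{1/20}$, $\Lambda\ge1$, $D\ge2$, and $(r+1)\log(\Lambda D)\le c\log n$. For every $r$-round algorithm, each of the following holds on some unweighted regular $n$-node graph $G$ with $\lambda_{k+1}(G)\ge1/1250$ and $\Upsilon_G(k)\ge n^{1/4}$.
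\begin{enumerate}
\item The output is a $(\Lambda,\gamma)$-sparsifier with at most $Dn$ edges with probability at most
\[
\exp\left(-\frac{ck}{\Lambda\log(\Lambda D)}\right)+n^{-1/6}.
\]
\item The output is a degree-preserving $(\Lambda,\gamma)$-sparsifier with at most $Dn$ edges with probability at most
\[
\exp\left(-\frac{ck}{\Lambda\log D}\right)+n^{-1/6}.
\]
\end{enumerate}
\end{theorem}

For algorithms that preserve $\lambda_{k+1}$, this limits both guarantees of~\cite{SZ}. Indeed, if $\phi_H(S_i)\le\Lambda\phi_G(S_i)$ for all $i$, then $\rho_H(k)\le\Lambda\rho_G(k)$. If $\Upsilon_H(k)\ge\Upsilon_G(k)/\Lambda$ on our graphs, then $\rho_H(k)\le2500\Lambda\rho_G(k)$.

The logarithm in Theorem~\ref{thm:loss} is necessary: a suitable sampler beats Markov's inequality by this factor.

\begin{theorem}\label{thm:upper}
Let $G$ be a weighted graph, $\tau\ge\max\{1,1/\lambda_{k+1}(G)\}$, $D\ge192\tau\ln n$, and $L\triangleq\lfloor\log(D/(96\tau\ln n))\rfloor$. Given $n$, $\tau$ and $D$, a two-round algorithm computes a graph $H$ with the following property. For any fixed optimal partition $S_1,\dots,S_k$ and any $\delta>0$, with probability at least $1-\delta-O(n^{-2})$:
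\begin{enumerate}
\item $\phi_H(S_i)\le\Lambda\cdot\phi_G(S_i)$ for every $i$, where $\Lambda=2+8k/(\delta L)$;
\item $H$ is a degree-preserving $(\Lambda,1/3)$-sparsifier with at most $Dn$ edges, and the nodes exchange $O(Dn)$ words.
\end{enumerate}
\end{theorem}

Together, the two theorems determine the optimal loss.

\begin{corollary}\label{cor:tight}
Fix $\alpha>0$ and $\gamma\le1/3$. Let $n$ be even, $3\le k\le n^{1/20}$, $\tau\ge1250$, $D\ge(192\tau\ln n)^{1+\alpha}$, $r\ge2$, and $(r+1)\log(kD)\le c\log n$. Consider the $r$-round algorithms that, on every graph with $\lambda_{k+1}\ge1/\tau$, output a degree-preserving $(\Lambda,\gamma)$-sparsifier with at most $Dn$ edges with probability at least $0.99$. The best loss they can achieve is
\[
\Lambda=\Theta\left(1+\frac{k}{\log D}\right).
\]
If $k\le D^{O(1)}$, the same holds without the requirement on degrees.
\end{corollary}

Here the upper bound holds because $L\ge\frac{\alpha}{1+\alpha}\log D$, and the lower bound holds because Theorem~\ref{thm:loss} applies to every $\Lambda\le k$.

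As an example, let $k$ and $D$ be polylogarithmic in $n$. The optimal loss in Corollary~\ref{cor:tight} is then $\Theta(1+k/\log\log n)$. Two rounds achieve it, and $o(\log n/\log\log n)$ rounds do no better. Some limit on the number of rounds is needed, since spectral sparsifiers have constant loss and can be computed with $n\cdot\mathrm{poly}\log n$ edges in polylogarithmically many rounds~\cite{KX}.

Our last result concerns size and communication. It holds already for $k=1$, and for the much weaker task of keeping the graph connected.

\begin{theorem}\label{thm:size}
There is a constant $C_0$ with the following property. Let $n$ be even, $D\ge2$ and $r\ge1$. For every $r$-round algorithm, each of the following holds with probability at least $1-n^{-1/2}$ on some unweighted regular $n$-node graph with $\lambda_2\ge1/1250$.
\begin{enumerate}
\item Suppose that $D^{C_0r}\le\log n$, and that nodes do not initially know their neighbours' identifiers. Then $H$ is disconnected, or the number of messages plus the number of edges of $H$ exceeds $Dn$.
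\item Suppose that $D^{C_0r}\le\log\log n$. Then $H$ is disconnected or has more than $Dn$ edges.
\end{enumerate}
\end{theorem}

So with $r$ rounds the factor $\log n$ in the communication cost of~\cite{SZ} can at best be lowered to $(\log n)^{\Omega(1/r)}$. Linear communication and size require $\Omega(\log\log n)$ rounds, and linear size alone requires $\Omega(\log\log\log n)$ rounds.

We do not claim that Theorem~\ref{thm:size} is tight, nor that the first part of Theorem~\ref{thm:loss} is tight when $k$ is superpolynomial in $D$. The graphs in Theorem~\ref{thm:loss} have several connected components and clusters of unequal sizes, both of which the sparsification theorem of~\cite{SZ} allows.

\subsection{Related Work}

Sampling edges according to degrees goes back to Spielman and Teng~\cite{ST}. The sparsifier of~\cite{SZ} has since been used for similarity graphs~\cite{MS} and dynamic clustering~\cite{LS}, and in~\cite{LS} the factor $O(k)$ is part of the definition. He et al.~\cite{HDK} analyse uniform sampling on well-clustered graphs. Without locality, constant loss and linear size can be achieved together~\cite{BSS}. We know of no earlier lower bound on the loss or the size of distributed cluster-preserving sparsifiers.

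The closest lower bounds are those for local constructions of spanners and sparse spanning subgraphs~\cite{Elkin,DGPV,LMRRS}. They exploit the fact that an edge in a graph of high girth looks like a bridge, which the algorithm must keep. We use the same indistinguishability. However, a cluster-preserving sparsifier is free to drop a bridge between clusters, and a regular expander of large degree has no bridges. Theorem~\ref{thm:loss} instead shows that a cut edge is \emph{kept} with too much weight, however the weights are chosen. Theorem~\ref{thm:size} makes the algorithm drop an entire cut of constant conductance.

Becchetti et al.~\cite{BCNPT} extract a bounded-degree expander from a dense regular expander with $O(n)$ messages in $O(\log n)$ rounds. The hard graphs of Theorem~\ref{thm:size} are sparse. The $\Omega(\log\log n)$ bound of Brandt et al.~\cite{Brandt} for sinkless orientation has the same form as the first part of that theorem, but concerns a failure that a single node can detect.

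Several of our tools are classical. We count graphs of high girth by switchings, as in~\cite{MWW}. We rewire edges that carry no message, as in~\cite{AGPV,KPPRT}. The second part of Theorem~\ref{thm:size} uses the box argument of Erd\H{o}s~\cite{Erdos}. Using the sparsity of random regular graphs to constrain local algorithms is familiar from work on factor-of-i.i.d.\ processes; see~\cite{CHV}.

\subsection{Organisation}

Section~\ref{sec:pre} fixes the model and constructs the graphs from which our examples are assembled. Sections~\ref{sec:loss}, \ref{sec:upper} and~\ref{sec:size} prove Theorems~\ref{thm:loss}, \ref{thm:upper} and~\ref{thm:size}, respectively.

\section{Preliminaries}\label{sec:pre}

We write $\log$ for the binary logarithm and $d_u$ for the degree of $u$ in $G$. The distance between two edges is the least distance between their endpoints. We use the following known facts.
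\begin{itemize}
\item[(F1)] If every set with at most half of the total volume has conductance at least $\phi$, then $\lambda_2\ge\phi^2/2$. If there are $j$ disjoint sets of conductance at most $\phi$, then $\lambda_j\le2\phi$. See~\cite{LOT}.
\item[(F2)] Let $X$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, with $\Ex{X}=\mathbf{I}$. Then $\Pro{\lambda_{\min}(X)\le1/2}\le n\mathrm{e}^{-1/(8R)}$~\cite{Tropp}.
\item[(F3)] For $d,g\ge3$ and every even $N\ge4d^g$, there is a $d$-regular graph with $N$ nodes and girth greater than $g$~\cite{ES}.
\end{itemize}

\subsection{The Model}

Each node knows $n$ and the other parameters, its own identifier from $\{1,\dots,n^3\}$, and the weights of its incident edges, which it addresses by port numbers. In each synchronous round it may send a message along each edge. After $r$ rounds it assigns a non-negative number to each incident edge. The weight $w_H(e)$ is the sum of the two numbers assigned to $e$, and $H$ consists of the edges of positive weight. Any other rule for agreeing on weights costs one more round, as does learning the neighbours' identifiers. An input includes the identifiers, which are distinct, and the port numbers.

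In the lower bounds we draw the graph from a distribution that does not depend on the algorithm. We give every node an independent \emph{label}, consisting of a uniform identifier, a uniform port numbering and its private random bits. Identifiers collide with probability at most $1/n$, and we extend the algorithm arbitrarily to situations in which it is undefined. We then fix the shared randomness and bound the probability of success. If the bound is $\beta$ for every value of the shared randomness, then by averaging some valid input has success probability at most $\beta+1/n$.

Let the graph be unweighted and $d$-regular, with $d\ge4$ and girth greater than an even number $g$. Throughout, we put
\[
b\triangleq d^{g+2}.
\]
This bounds the number of nodes, and of oriented edges, within distance $g$ of any edge. A quantity attached to edges or nodes is \emph{local} if a fixed rule computes it from the labelled ball of radius $g/2-1$. These balls are isomorphic trees, so a local quantity has the same distribution at every position of every such graph. Its values at positions with pairwise distance at least $g$ are mutually independent. In particular, if $X_e\in[0,t]$ is local and has mean $x$, then for any set $A$ of edges
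\begin{equation}\label{eq:var}
\mathbf{Var}\Big[\sum_{e\in A}X_e\Big]\le|A|\cdot b\,t\,x.
\end{equation}

\subsection{Host Graphs}

\begin{lemma}\label{lem:host}
Let $d\ge1000$, $g\ge3$ and $2\le\ell\le g$ be integers, and put $\epsilon\triangleq1/\ell$. For every even $N\ge b^2$ there is a $d$-regular graph $B_N$ with $N$ nodes and girth greater than $g$ such that:
\begin{enumerate}
\item $|\partial U|\ge d|U|/20$ for every set $U$ of at most $N/2$ nodes;
\item every set $A$ of at most $d^{-3\ell}N$ edges can be made acyclic by deleting at most $2\epsilon|A|$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a graph uniformly from the $d$-regular graphs on $\{1,\dots,N\}$ with girth greater than $g$; this class is non-empty by (F3). A \emph{switching} takes oriented edges $uv$ and $xy$ at distance greater than $g$, and replaces them by $ux$ and $vy$. Any new cycle contains an old path from $\{u,v\}$ to $\{x,y\}$, or an old path from $u$ to $v$ that avoids $uv$. Hence a switching does not leave the class.

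Fix $U$ with $|U|=s\le N/2$, and let $P_j\triangleq\Pro{|\partial U|=j}$. Suppose that $j+2\le ds/10$. In a graph with $|\partial U|=j$, we can choose $uv$ inside $U$ in at least $0.9ds$ ways. We can then choose $xy$ outside $U$ in at least $dN/2-j-b\ge0.4dN$ ways. The resulting graph has $|\partial U|=j+2$, and arises from at most $(j+2)^2$ such switchings. Therefore $P_j\le\frac{s}{36N}P_{j+2}$. Applying this $s$ times to each $j<ds/20$ gives
\[
\Pro{|\partial U|<ds/20}\le\left(\frac{s}{36N}\right)^s.
\]
There are at most $(\mathrm{e}N/s)^s$ sets of size $s$, so the first property fails with probability at most $\sum_{s\ge1}(\mathrm{e}/36)^s<1/4$.

Next, let $F$ be a set of at most $N$ pairs of nodes, and let $uv\notin F$. In a graph containing $F$ and $uv$, we can switch $uv$ with an oriented edge outside $F$ in at least $dN-2N-b\ge dN/2$ ways. The result contains $F$, and arises from at most $d^2$ such switchings. By induction, any $j\le N$ specified edges are all present with probability at most $(2d/N)^j$. For $s\le2d^{-3\ell}N$ and $j=\lceil(1+\epsilon)s\rceil$, the probability that some $s$ nodes span at least $j$ edges is therefore at most
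\[
\left(\frac{\mathrm{e}N}{s}\right)^s\left(\frac{\mathrm{e}s^2}{2j}\cdot\frac{2d}{N}\right)^j
\le\left(\mathrm{e}^2d\left(\frac{\mathrm{e}ds}{N}\right)^{\epsilon}\right)^s
\le\left(\frac{\mathrm{e}^2}{d}\right)^s.
\]
These probabilities sum to less than $1/4$, so some graph has the first property and no such dense set.

In this graph, consider a connected component of $A$ that contains a cycle and has $s$ nodes and $a$ edges. Then $s\le a<(1+\epsilon)s$ and $a>g\ge\ell$. A spanning tree of the component omits $a-s+1\le2\epsilon a$ edges, which proves the second property.
\end{proof}

\section{Lower Bound on the Loss}\label{sec:loss}

To see the idea, suppose that an algorithm keeps each edge with probability $p$ and gives it weight $1/p$, and that each cluster has $1/(kp)$ outgoing edges. With constant probability one of these edges survives, and the conductance of its cluster grows by a factor of $k$. A general algorithm may use many different weights, so we use cuts of many different sizes. The main step is to show that only logarithmically many sizes are needed: if nearly all the weight sits on very rare edges, then $H$ acquires new clusters.

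\subsection{Construction}

We set
\[
\ell\triangleq\left\lceil\frac{2\cdot10^4}{\gamma^2}\right\rceil,\quad
\epsilon\triangleq\frac1\ell,\quad
\kappa\triangleq8\ell\Lambda,\quad
d\triangleq\lceil32\kappa\ell D\rceil,\quad
g\triangleq2r+4\ell,\quad
N\triangleq2\lceil n^{1/4}\rceil.
\]
For small enough $c=c(\gamma)$, the hypothesis of Theorem~\ref{thm:loss} implies that $n$ is large and $b\le n^{1/100}$. The two parts of the theorem use different values of one parameter:
\[
q\triangleq
\begin{cases}
d^{-3\ell-1}/2&\text{in Part 1},\\
\epsilon^2/d&\text{in Part 2},
\end{cases}
\qquad\qquad
L\triangleq\left\lceil\log\frac{1}{\kappa q}\right\rceil.
\]
In both cases $L\ge1$ and $2^L\le2/(\kappa q)\le1/q\le b$. With constants depending on $\gamma$, we have $L=O(\log(\Lambda D))$ in Part~1 and $L=O(\log D)$ in Part~2.

A \emph{pair of scale $s$} is built as follows. In the host graph $B_{2^sN}$, greedily choose $2^s$ edges at pairwise distance greater than $g$. Take two copies of the host, which we call the \emph{sheets}. For each chosen edge $uv$, replace its copies $u_1v_1,u_2v_2$ by the \emph{cut edges} $u_1v_2,u_2v_1$. The result is a $2$-lift of the host, so it is $d$-regular and has girth greater than $g$. It has $m=2^sdN$ edges, and its $2^{s+1}$ cut edges are at pairwise distance at least $g$. Each sheet has conductance
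\[
\rho\triangleq\frac{2^{s+1}}{m}=\frac{2}{dN}.
\]

The graph $G$ is the disjoint union of the following \emph{blocks}:
\begin{itemize}
\item $\lfloor(k-1)/2\rfloor\ge k/4$ pairs, whose scales are independent and uniform in $\{0,\dots,L-1\}$;
\item one copy of $B_N$, if $k$ is even;
\item one \emph{large} host graph on all the remaining nodes.
\end{itemize}
At most $kbN=O(n^{0.31})$ nodes lie outside the large block.

The sheets and the unpaired blocks form a $k$-way partition, so $\rho_G(k)\le\rho$. Each part induces a host graph with a matching removed, which has edge expansion at least $d/20-1\ge d/25$. Replacing the cut edges by self-loops that keep all degrees equal to $d$ does not increase any eigenvalue. Hence (F1) gives $\lambda_{k+1}(G)\ge1/1250$, and so $\Upsilon_G(k)\ge dN/2500\ge n^{1/4}$.

\subsection{Analysis of the Construction}

In this subsection, weights and conductances refer to $H$, while distances and paths refer to $G$. Discarded edges have weight zero. We use three definitions.
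\begin{itemize}
\item A set is \emph{sparse} if it has positive volume and conductance at most $6\epsilon$.
\item A \emph{trap at $v$} is a sparse set contained in the ball of radius $\ell$ around $v$.
\item An edge $e$ is \emph{anchored} if it is the middle edge of a path with $2\ell+1$ edges, all of weight at least $w_H(e)$.
\end{itemize}
The existence of a trap at a node, the weight of an edge, and whether an edge is anchored are all local. By (F1), the existence of $k+1$ disjoint sparse sets implies
\begin{equation}\label{eq:fail}
\lambda_{k+1}(H)\le12\epsilon<\gamma\cdot\lambda_{k+1}(G),
\end{equation}
in which case the algorithm has failed.

The first lemma shows that, in the absence of traps, a constant fraction of the weight lies on anchored edges that are not exceptionally heavy.

\begin{lemma}\label{lem:spread}
Consider a pair with $m$ edges and total weight $W$. Suppose that it contains no trap, and that at most $2qm$ of its edges are heavier than $t$. In Part~2, suppose also that the degrees are preserved. Then its anchored edges of weight at most $t$ have total weight at least $\epsilon W$.
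\end{lemma}

\begin{proof}
Let $T$ be a maximum-weight spanning tree of the pair. Every edge outside $T$ is a lightest edge on some cycle. This cycle is longer than $g$, so the edge is anchored.

Let $A_y$ be the set of edges heavier than $y$. We claim that
\begin{equation}\label{eq:heavy}
w_H(A_t\setminus T)\le4\epsilon W.
\end{equation}
In Part~2, every weight is at most $d/\gamma$ and $W\ge\gamma m$. Since $\epsilon\le\gamma^2$, we get $w_H(A_t)\le2\epsilon^2m/\gamma\le2\epsilon W$.

In Part~1, $2qm$ equals $d^{-3\ell}$ times the number of nodes of the host. So for $y\ge t$, Lemma~\ref{lem:host} applies to the projection of $A_y$ to the host. A forest lifts to a forest, and hence $A_y$ becomes acyclic after deleting at most $4\epsilon|A_y|$ edges. Since $T$ has maximum weight, $T\cap A_y$ is a largest forest in $A_y$, and so $|A_y\setminus T|\le4\epsilon|A_y|$. Therefore
\[
w_H(A_t\setminus T)=\int_0^\infty|A_{\max\{y,t\}}\setminus T|\,\mathrm{d}y\le4\epsilon\,w_H(A_t),
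\]
which proves \eqref{eq:heavy}.

If the lemma fails, then $W>0$ and the edges outside $T$ weigh less than $5\epsilon W$. Root $T$, group its edges by depth modulo $\ell$, and delete the lightest group. The remaining components partition the pair into sets of radius less than $\ell$, and the edges between different sets weigh at most $6\epsilon W$. The boundaries of these sets sum to at most $12\epsilon W$, and their volumes sum to $2W$. One of them is therefore a trap, a contradiction.
\end{proof}

The second lemma shows that a dominant anchored cut edge cannot be avoided by moving the cut.

\begin{lemma}\label{lem:three}
Suppose that a pair has an anchored cut edge $e$ of weight $x>0$, and that its other cut edges weigh at most $x$ in total. If the pair contains two disjoint sparse sets whose boundaries each weigh less than $x$, then it contains three disjoint sparse sets.
\end{lemma}

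\begin{proof}
No edge of the path anchoring $e$ lies on the boundary of either set. So one of the two sets, say $A$, is disjoint from the path. Cut edges are at distance at least $g$ from each other, so each sheet $S$ contains $\ell$ edges of the path. Hence $S\setminus A$ has volume at least $2\ell x$. Its boundary lies in $\partial S\cup\partial A$, and so weighs at most $3x$. Thus $A$ and the two sets $S\setminus A$ are disjoint and sparse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Fix the shared randomness. We say that the algorithm \emph{succeeds} if its output is as described in the relevant part of the theorem. A probability is \emph{negligible} if it is $O(n^{-0.18})$. Let $Z$ be the weight of an edge, let $p\triangleq\Pro{Z>0}$, and let $\sigma$ be the probability of a trap at a node. By locality, none of these depends on the position or on the scales.

\medskip\noindent\textbf{Step 1: few edges and few traps.}
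If $p>4D/d$, then $H$ has more than $2Dn$ edges in expectation. By \eqref{eq:var} and Chebyshev's inequality, success then has negligible probability.

The large block contains at least $n/(2b)$ nodes at pairwise distance greater than $g$. Traps at these nodes occur independently and are disjoint. If $\sigma\ge n^{-1/2}$, their expected number is at least $n^{0.49}/2$. Except with negligible probability there are then more than $k$ of them, and the algorithm fails by \eqref{eq:fail}. So we may assume that
\[
p\le\frac{4D}{d}\le\frac{\epsilon}{8\kappa}\qquad\text{and}\qquad\sigma<n^{-1/2}.
\]

\medskip\noindent\textbf{Step 2: the volumes.}
Choose $t\ge0$ with $\Pro{Z>t}\le q\le\Pro{Z\ge t}$, and let $M\triangleq\Ex{\min\{Z,t\}}$, so that $t\le M/q$. Let $Y_e\triangleq w_H(e)$ if $e$ is anchored and $w_H(e)\le t$, and let $Y_e\triangleq0$ otherwise. Put $\mu\triangleq\Ex{Y_e}\le M$. We call the outcome \emph{typical} if every pair, with $m$ edges and total weight $W$, satisfies the following:
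\begin{itemize}
\item[(a)] it contains no trap;
\item[(b)] at most $2qm$ of its edges are heavier than $t$;
\item[(c)] $\sum_eY_e\le(\mu+\epsilon M/8)\,m$;
\item[(d)] each sheet has volume at least $Mm/2$;
\item[(e)] its cut edges weigh at most $\epsilon^2W$ in total.
\end{itemize}
Condition on the scales. Property (a) fails for some pair with probability $O(n^{0.31}\sigma)$. For a given pair, \eqref{eq:var} and Chebyshev's inequality show that each of (b), (c) and (d) fails with probability $O(b/(\epsilon^2qm))=O(b^2/N)$. For (d), we apply them to $\min\{w_H(e),t\}$ on the edges inside a sheet, of which there are at least $3m/8$.

For (e), extend the cut edges to a maximal set of edges of the pair at pairwise distance at least $g$. This set has at least $m/b$ members, and their weights are independent and identically distributed. By symmetry, $\Ex{w_H(e)/W}\le b/m$ for each of them, with the convention $0/0=0$. By Markov's inequality, (e) fails with probability at most $\rho b/\epsilon^2=O(b/N)$. Since $kb^2/N\le n^{-0.18}$, the outcome is typical except with negligible probability.

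Suppose that the outcome is typical and the algorithm succeeds. For every pair, Lemma~\ref{lem:spread} together with (c) and (d) gives
\[
\epsilon Mm/2\le\epsilon W\le(\mu+\epsilon M/8)\,m.
\]
As $W>0$, this is possible only if
\begin{equation}\label{eq:mu}
M>0\qquad\text{and}\qquad\mu\ge\epsilon M/4,
\end{equation}
so we may assume \eqref{eq:mu}. The same inequality gives
\begin{equation}\label{eq:W}
W\le2Mm/\epsilon.
\end{equation}
By (d), (e) and \eqref{eq:W}, every sheet then has conductance at most $4\epsilon$, and so is sparse.

\medskip\noindent\textbf{Step 3: some cut receives a heavy edge.}
Let $\theta\triangleq\kappa M$. We call a pair of scale $s$ \emph{spoiled} if one of its cut edges has $Y_e>2^s\theta$, while the other cut edges weigh at most $2^s\theta$ in total. Let $\pi_s\triangleq\Pro{Y_e>2^s\theta}$. Since $Y_e\le t\le M/q\le2^L\theta$, we have
\[
Y_e\le\theta\cdot\mathbf{1}[Y_e>0]+\theta\sum_{s=0}^{L-1}2^{s+1}\,\mathbf{1}[Y_e>2^s\theta].
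\]
Taking expectations and using \eqref{eq:mu} gives
\begin{equation}\label{eq:sum}
\sum_{s=0}^{L-1}2^{s+1}\pi_s\ge\frac{\mu}{\theta}-p\ge\frac{\epsilon}{8\kappa}.
\end{equation}

Fix a cut edge $e$ in a pair of scale $s$. Some other cut edge is heavier than $t$ with probability at most $2^Lq\le2/\kappa$. By Markov's inequality, the weights of the other cut edges, truncated at $t$, sum to more than $2^s\theta$ with probability at most $2/\kappa$. So with probability at least $1/2$, independently of $Y_e$, the other cut edges weigh at most $2^s\theta$ in total.

The events that different cut edges spoil the pair are disjoint. Hence the pair is spoiled with probability at least $2^{s+1}\pi_s/2$. Averaging over $s$ and using \eqref{eq:sum}, each pair is spoiled with probability at least $\epsilon/(16\kappa L)$, independently of the other pairs. Therefore
\begin{equation}\label{eq:none}
\Pro{\text{no pair is spoiled}}\le\exp\left(-\frac{k}{512\,\ell^2\Lambda L}\right).
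\end{equation}

\medskip\noindent\textbf{Step 4: a spoiled pair prevents success.}
Suppose that the outcome is typical, some pair is spoiled, and the algorithm succeeds. Give every pair a \emph{quota} of two, and every other block a quota of one. The quotas sum to $k$. Every block contains as many disjoint sparse sets as its quota, namely its two sheets or the block itself. By \eqref{eq:fail}, no block contains more.

Since $\rho_H(k)\le\Lambda\rho$, there is a $k$-way partition whose parts all have conductance at most $\Lambda\rho$. The conductance of a part is a weighted average of the conductances of its non-empty intersections with the blocks. So there are $k$ disjoint sets of conductance at most $\Lambda\rho\le6\epsilon$, each inside one block. Every block must contain exactly its quota of them.

In particular, two of these sets lie in the spoiled pair. Let $s$ be its scale. By \eqref{eq:W}, the boundary of each of the two sets weighs at most
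\[
\Lambda\rho\cdot2W\le\Lambda\cdot\frac{2^{s+1}}{m}\cdot\frac{4Mm}{\epsilon}=2^s\theta.
\]
Lemma~\ref{lem:three} now gives three disjoint sparse sets in this pair, a contradiction.

Hence the success probability is at most \eqref{eq:none} plus a negligible term. After adding $1/n$ for colliding identifiers, the error terms total at most $n^{-1/6}$. The two bounds on $L$ give the two parts of the theorem.
\end{proof}

\section{Sampling at Many Rates}\label{sec:upper}

Markov's inequality is tight for a cut only when its weight is carried by a rare event of one particular probability. Inequality \eqref{eq:sum} suggests how to avoid this: divide the expected weight of each edge equally among $L$ geometrically spaced sampling rates, as in the St.\ Petersburg game.

\subsection{Algorithm Description}

Let $a\triangleq48\tau\ln n$. In the first round, each node $u$ considers every incident edge $e$ and every level $j\in\{0,\dots,L-1\}$. It independently \emph{marks} $(e,j)$ with probability $\min\{1,2^ja\,w(e)/d_u\}$, and announces each mark along $e$. In the second round, the recipient replies with its degree and identifier.

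The \emph{owner} of $e=\{u,v\}$ is its endpoint of smaller degree, with ties broken by identifiers. Only the owner's marks are counted, so $(e,j)$ is counted with probability
\[
p_{e,j}\triangleq\min\left\{1,\frac{2^ja\,w(e)}{\min\{d_u,d_v\}}\right\}.
\]
A counted mark adds $x_{e,j}\triangleq w(e)/(Lp_{e,j})$ to $w_H(e)$. Thus $\Ex{w_H(e)}=w(e)$.

\subsection{Analysis of the Algorithm}

\begin{lemma}\label{lem:tail}
For every set $C$ of edges and every $y>0$,
\[
\Pro{w_H(C)>(1+y)\,w(C)}\le\frac{4}{Ly}.
\]
\end{lemma}

\begin{proof}
We may assume that $W\triangleq w(C)>0$. Terms with $p_{e,j}=1$ are deterministic. Call any other term \emph{large} if $x_{e,j}>yW$, and \emph{small} otherwise. Among the non-deterministic terms of a fixed edge, $p_{e,j}$ doubles and $x_{e,j}$ halves from one level to the next.

A large term has $p_{e,j}<w(e)/(LyW)$. Summing a geometric series for each edge, some large term is counted with probability at most $2/(Ly)$. The small terms of $e$ have total variance at most
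\[
\sum_{j\text{ small}}p_{e,j}x_{e,j}^2=\frac{w(e)}{L}\sum_{j\text{ small}}x_{e,j}\le\frac{2yW\,w(e)}{L}.
\]
So the sum of all small and deterministic terms has mean at most $W$ and variance at most $2yW^2/L$. By Chebyshev's inequality, it exceeds $(1+y)W$ with probability at most $2/(Ly)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The expected number of marks is at most $2^Lan\le Dn/2$. By the Chernoff bound there are at most $Dn$ marks, except with probability $\mathrm{e}^{-Dn/6}$. This bounds both the size and the communication.

Every non-deterministic term of $e=\{u,v\}$ satisfies $x_{e,j}\le\min\{d_u,d_v\}/a$. For the analysis, we split the deterministic terms into pieces that satisfy the same bound. By the Chernoff bound, the degree of every node $u$ in $H$ lies in $[d_u/2,3d_u/2]$, except with total probability $2n\mathrm{e}^{-a/12}\le2n^{-3}$.

For the eigenvalue we follow~\cite{SZ}. Let $\mathcal{W}$ be the span of the top $n-k$ eigenvectors of the normalised Laplacian $\calL$ of $G$. Let $\mathbf{Q}$ act as $\calL^{-1/2}$ on $\mathcal{W}$ and as zero on its orthogonal complement. For $e=\{u,v\}$, let $z_e\triangleq\mathbf{Q}(\mathbf{1}_u/\sqrt{d_u}-\mathbf{1}_v/\sqrt{d_v})$. The matrix $\sum_ew_H(e)z_ez_e^{\intercal}$ has expectation equal to the identity on $\mathcal{W}$. It is a sum of independent terms, each of norm at most
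\[
\frac{\min\{d_u,d_v\}}{a}\cdot\tau\left(\frac{1}{d_u}+\frac{1}{d_v}\right)\le\frac{1}{24\ln n}.
\]
By (F2), its least eigenvalue on $\mathcal{W}$ is at least $1/2$, except with probability $n^{-2}$. In that case, every vector $f$ with $(\sqrt{d_u}f_u)_u\in\mathcal{W}$ satisfies
\[
\sum_{\{u,v\}\in E}w_H(u,v)(f_u-f_v)^2
\ge\frac{\lambda_{k+1}(G)}{2}\sum_ud_uf_u^2
\ge\frac{\lambda_{k+1}(G)}{3}\sum_u\vol_H(\{u\})f_u^2.
\]
These vectors form a space of dimension $n-k$, so the Courant--Fischer theorem gives $\lambda_{k+1}(H)\ge\lambda_{k+1}(G)/3$.

Finally, apply Lemma~\ref{lem:tail} to each $\partial S_i$ with $y=4k/(\delta L)$. With probability at least $1-\delta$, none of these $k$ cuts grows by more than a factor of $1+y$. No volume shrinks by more than a factor of $2$, so $\phi_H(S_i)\le2(1+y)\phi_G(S_i)$ for every $i$.
\end{proof}

\section{Lower Bounds on Size and Communication}\label{sec:size}

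To prove Theorem~\ref{thm:size}, we run the algorithm on a small host graph, and redirect the edges that it leaves unused into a large expander. The small graph then has most of its edges pointing outwards. We show that, with a probability depending only on $D$ and $r$, the algorithm still uses none of them. Taking many copies makes this likely to happen somewhere.

\subsection{Construction}

Let $d\triangleq\lceil500D\rceil$, $g\triangleq2r+2$ and $N\triangleq2b^2$, and use Lemma~\ref{lem:host} with $\ell=2$. The host $B\triangleq B_N$ has $m=db^2=d^{4r+9}$ edges. For large enough $C_0$, the hypotheses of the theorem imply that $n$ is large, that $16m\le\log n$ in Part~1, and that $m^2\le\log\log n$ in Part~2.

Take $K\triangleq\lceil\sqrt n\rceil$ copies of $B$, and a host graph on the remaining $n-KN$ nodes, which we call the \emph{core}. Greedily reserve $Km$ edges of the core at pairwise distance greater than $g$, one for each edge of each copy. For the $i$th copy, choose $C_i$ independently and uniformly from the subsets of $E(B)$ with at least $3m/4$ edges. For each $uv\in C_i$, with reserved edge $xy$, replace $uv$ and $xy$ by the \emph{links} $ux$ and $vy$. This gives a $d$-regular graph $G$.

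Within the modified core, the endpoints of different links are at distance at least $g$. So $G$ has girth greater than $g$. Moreover, behind each link the core contains a complete $(d-1)$-ary tree of depth $r$, and these trees are disjoint. Let $W_i$ consist of the $i$th copy and the trees behind its links. The sets $W_i$ are disjoint, and $W_i$ contains the ball of radius $r$ around each link of the $i$th copy.

\subsection{Analysis of the Construction}

\begin{lemma}\label{lem:exp}
For every choice of $C_1,\dots,C_K$, we have $\lambda_2(G)\ge1/1250$.
\end{lemma}

\begin{proof}
Given a cut, let $U$ be a side that contains at most half of the core. Let $U_0$ be its intersection with the core, and $U_i$ its intersection with the $i$th copy. At least $(d/20-1)|U_0|$ edges of the modified core leave $U_0$.

If $|U_i|\le N/2$, then at least $d|U_i|/20$ edges of $G$ leave $U_i$, because each edge leaving it in $B$ either remains or is replaced by a link. If $|U_i|>N/2$, then at least $d|U_i|-m/2\ge d|U_i|/2$ links leave $U_i$. In total, at most $|U_0|$ links end in $U_0$. Hence $|\partial U|\ge(d/20-2)|U|\ge d|U|/25$, and (F1) applies.
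\end{proof}

We also need the following form of Erd\H{o}s's box argument~\cite{Erdos}.

\begin{lemma}\label{lem:box}
Let $\mathcal{A}$ be an event in a finite product of probability spaces $\Omega_v$. Draw $t_v\ge1$ samples from each $\Omega_v$, all independently. With probability at least $\Pro{\mathcal{A}}^{\prod_vt_v}$, every choice of one sample for each $v$ gives a point of $\mathcal{A}$.
\end{lemma}

\begin{proof}
Replace one coordinate by $t$ independent samples, and require the event for all of them. The new event has probability $\Ex{\Pro{\mathcal{A}\mid\text{the other coordinates}}^t}\ge\Pro{\mathcal{A}}^t$, by Jensen's inequality. Repeat this for each coordinate in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Fix the shared randomness. In Part~1, call an edge \emph{used} if it carries a message or receives positive weight. In Part~2, call it used if it receives positive weight. Being used is local; let $p$ be its probability. If $p>1/8$, the expected number of used edges exceeds $dn/16\ge2Dn$. By \eqref{eq:var}, more than $Dn$ edges are then used with probability $1-O(b/n)$, and we are done. So assume that $p\le1/8$.

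Run the algorithm on $B$ alone, still with the parameter $n$. By Markov's inequality, with probability at least $1/2$ it uses at most $m/4$ edges. So there is a set $C$ of at least $3m/4$ edges such that the set $\mathcal{A}$ of labellings of $B$ that leave $C$ unused has probability at least $2^{-m-1}$. Each copy has $C_i=C$ with probability at least $2^{-m}$. Conditioning on this, we bound from below the probability that none of its links is used.

\medskip\noindent\textbf{Part 1.}
Call the tree behind a link \emph{silent} if, provided that no message arrives along the link, its root sends no message along the link and assigns it the number zero. This depends only on the labels in the tree. An unused link has a silent tree, so the trees are silent independently, each with probability at least $7/8$.

Suppose that all the trees of the copy are silent and that its own labelling lies in $\mathcal{A}$. Its nodes do not know their neighbours, so they start in the same states as in the run on $B$. By induction over the rounds, no message crosses a link, and these nodes behave exactly as they do on $B$. Thus no link is used. Including the choice of $C_i$, this happens with probability at least
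\[
2^{-m}\cdot2^{-m-1}\cdot(7/8)^{2m}\ge2^{-4m}\ge n^{-1/4}.
\]

\medskip\noindent\textbf{Part 2.}
We define a map $\pi:W_i\to V(B)$. On the copy of $B$ it is the identity. If the link $ux$ replaces $uv$, we set $\pi(x)=v$ and match the link with $uv$. We then extend $\pi$ down the tree, matching the $d$ edges at each node bijectively with the edges at its image. These bijections let us regard the label of a node $z$, including its port numbering, as a label of $\pi(z)$. Both graphs have girth greater than $2r+2$, so $\pi$ maps the ball of radius $r$ around a link isomorphically onto the ball around the corresponding edge of $C$.

Suppose that every choice of one node from each fibre $\pi^{-1}(v)$ gives a labelling in $\mathcal{A}$. The ball around a link meets each fibre at most once, so it extends to such a choice. Hence the link has the same labelled ball as an unused edge of $B$, and is itself unused.

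Each fibre has at most $N+2md^r\le m^2$ nodes, so the product of the fibre sizes is at most $m^{2N}\le m^m$. By Lemma~\ref{lem:box}, and including the choice of $C_i$, no link of the copy is used with probability at least
\[
2^{-m-(m+1)m^m}\ge2^{-2^{m^2}/4}\ge n^{-1/4}.
\]

\medskip
In both parts, the event that the $i$th copy has no used link depends only on $C_i$ and the labels in $W_i$. These events are independent, so one of them occurs with probability at least $1-\exp(-n^{1/4})$. The corresponding copy is then disconnected from the rest of $H$. Adding $1/n$ for colliding identifiers and applying Lemma~\ref{lem:exp} completes the proof.
\end{proof}

\end{document}
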